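# ONE PERTURBED CALL ATTAINS THE MINIMAX RATE FOR SUBMODULAR LOSSES ON EVERY DISTRIBUTIVE LATTICE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Follow-the-perturbed-leader replaces a sample of exponential weights by one call to an optimizer. The exchange matters most where optimizing is easy and no efficient sampler is known. The standard example is a finite distributive lattice $V$, given as the ideals of a partial order: linear optimization is a minimum cut, and sampling is #BIS-hard. We show that here the exchange costs only a constant factor in regret. Split the order into the fewest possible chains, and give one Gumbel to every position on every chain. Against any fixed sequence of $T$ submodular losses with values in $[0,1]$, one call per round then has expected regret $O(\sqrt{T\log|V|})$. This is minimax optimal on each individual lattice, up to a universal constant. For a mixable loss that reads one chain per round, the mix regret is $O(\log|V|)$ at every horizon. As a consequence we determine, up to universal constants, the minimax regret of online isotonic regression with square loss on every finite partial order, with repeated points allowed, and we attain it in polynomial time.

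## 1 INTRODUCTION

Exponential weights over a set $V$ of actions has regret $O(\sqrt{T\log|V|})$ against bounded losses and $O(\log|V|)$ against mixable ones (Cesa-Bianchi & Lugosi, 2006). Running it requires samples from a Gibbs distribution. Follow-the-perturbed-leader (Kalai & Vempala, 2005) and perturb-and-MAP (Papandreou & Yuille, 2011; Hazan & Jaakkola, 2012) require only an optimizer.

Anonymous (2027) measured the difference for the mechanism that draws one Gumbel per variable-value pair. Against an $\eta$-mixable loss its regret is at most $\kappa\Gamma/\eta$. The *temperature* $\kappa$ is within a factor two of the fractional certificate complexity of what the loss reads, and the *potential range* $\Gamma$ is an expected maximum of the noise. Exponential weights has $\kappa=1$ and $\Gamma=\log|V|$. The mechanism can lose a polynomial in the number of variables in either factor.

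The problems for which one most wants the mechanism are those solved by minimum cuts and submodular minimization. Their feasible sets are distributive lattices: segmentations with ordered labels, selections under precedence constraints, stable matchings, monotone functions on a partial order. Every finite distributive lattice is the set of ideals of a partial order (Birkhoff, 1937). Approximately counting ideals is equivalent to #BIS, the problem of counting independent sets in bipartite graphs (Dyer et al., 2004). No polynomial algorithm for #BIS is known; the recent algorithm of Liu & Yin (2026) takes time $\exp(\widetilde O(n^{1/3}))$ on $n$ vertices.

We ask whether one optimizer call can have the regret of exponential weights on such a set, even though it does not sample from exponential weights. It can, up to a universal constant, for all bounded submodular losses.

### 1.1 Our Results

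Let $V$ be the lattice of ideals of a partial order with $n$ elements. By Dilworth's theorem the order splits into $w$ chains, where $w$ is the size of its largest antichain. We use these chains as the variables: the value of an ideal at a chain is the number of elements it contains there. The Gumbel noise of this encoding is linear in the ideal, so the perturbed problem remains a minimum cut or a submodular minimization.

In this encoding both quantities that govern the regret are small (Theorem 1). A submodular loss has, at every action, a fractional certificate whose weight is at most twice that action's excess loss. The potential range is at most $3\log|V|$.

For a fixed sequence of submodular losses in $[0,1]$, and a known bound $L$ on the loss of the best action, the expected regret is therefore at most
$$\sqrt{12L\log|V|}+6\log|V|.$$
With $L=T$ this matches, up to a universal constant, a lower bound that holds on every lattice and for every learner (Theorem 2). The bound does not depend on $n$, which can be exponential in $\log|V|$. For bounded linear losses the same call is differentially private, with error of the order guaranteed by the exponential mechanism (Corollary 1).

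A loss that reads one chain of the order has temperature at most four, and the chain may change in every round (Theorem 3). This leads to two further results.

- An unknown ideal can be identified in polynomial time with at most $6\log_2|V|$ membership queries in expectation (Theorem 4).
- Let $H_K$ be the logarithm of the number of monotone maps from a finite partial order to $\{0,\dots,K\}$. When points may repeat, online isotonic regression on that order with square loss has minimax regret of order $\min\{T,\ \min_K(H_K+T/K^2)\}$. This rate is attained with $O(\log T)$ minimum cuts per round (Theorem 5).

We do not sample the Gibbs distribution, and we do not settle #BIS. Our horizon-free bounds cover losses that read a chain. They do not cover all submodular losses, whose temperature can be as large as $w$.

### 1.2 Related Work

The closest work is Anonymous (2027). We take from it the mechanism and the translation of the noise along a fractional certificate; related translations appear in Neel et al. (2019) and Wang et al. (2022). Proposition 1(a) is that argument for real-valued losses. The constants in Theorem 3 can also be derived from Theorem 2 of that paper. What we add is the encoding, the certificate bound for submodular losses, and the optimal rates that follow.

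Hazan & Kale (2012) obtained regret $O(\sqrt{nT})$ for submodular losses on the Boolean cube, which is the lattice of an antichain. Their analysis and that of Jegelka & Bilmes (2011) bound subgradients of the Lovász extension by the range of the function. Theorem 1(a) is a relative of that bound, proved by the greedy argument of Edmonds (1970). On products of longer chains, subgradient methods pay a polynomial in the number of labels (Bach, 2019; Axelrod et al., 2020). Continuous exponential weights pays a polynomial in $n$ (Narayanan & Rakhlin, 2010).

Recent work studies Gaussian perturbations for extensive-form games, with bounds in terms of $\log|V|$ (Soleymani et al., 2026), for separated classes (Block & Shetty, 2025), and for structured action sets (*Anisotropic Gaussian FTPL*, 2026). We know of no earlier polynomial-time learner with regret $O(\sqrt{T\log|V|})$ on arbitrary distributive lattices, even for linear losses.

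The expected perturbed maximum is an upper bound on the log-partition function (Hazan & Jaakkola, 2012). Barvinok & Samorodnitsky (2007) studied its tightness, and Shpakova & Bach (2016) applied it to submodular energies with one noise variable per element.

Kotłowski et al. (2016) introduced online isotonic regression. On a line of $T$ points, each presented once, they obtained regret $O(T^{1/3}\log^{2/3}T)$ by running exponential weights on a discretization through dynamic programming. They left partial orders open and returned to the question in Kotłowski et al. (2017). We use their discretization.

Linial & Saks (1985a; 1985b) proved that every partial order has an element that splits its ideals in constant proportions, so $O(\log|V|)$ queries identify an ideal. Finding such elements is tied to approximate counting (Dubhashi et al., 1993), and Theorem 4 avoids them. Ghazi et al. (2022) bound the error of private isotonic regression in terms of the width of the order.

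## 2 SETTING

This section describes the mechanism on an arbitrary decision set and shows how certificates of real-valued losses bound its regret. Logarithms are natural unless a base is shown. Loss sequences are fixed in advance, and running times count operations on real numbers.

A decision set is a finite set $V\subseteq D_1\times\dots\times D_w$ of actions. Write $\Delta(u,v)$ for the set of variables at which $u$ and $v$ differ.

**Definition 1** (the mechanism). For $i\in[w]$ and $a\in D_i$, let $\xi_i(a)$ be independent standard Gumbels shifted to have mean zero, and put $\Xi(v):=\sum_i\xi_i(v_i)$. At scores $x\in\mathbb R^V$, the *winner* $v^*(x)$ maximizes $x_v+\Xi(v)$. Its law is $r(x)$, and the *potential* is
$$A(x):=\mathbb E\max_{v\in V}\{x_v+\Xi(v)\}.$$

The learner fixes a base score $\theta\in\mathbb R^V$ and a step $\alpha>0$. In round $t$ it plays the winner at $x_t:=\theta-\alpha\sum_{s<t}\ell_s$ and then sees the loss $\ell_t:V\to\mathbb R$. Let $\widehat L$ be its expected total loss over $T$ rounds, and let $L(v)$ be the total loss of $v$. The potential range at $v$ is $\Gamma_v:=A(\theta)-\theta_v$, which equals $A(0)$ when $\theta=0$.

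**Definition 2** (certificates of a loss). A *certificate* of $\ell$ at $v$ is a vector $z\in\mathbb R_{\ge0}^w$ such that
$$\ell(v)-\ell(u)\le\sum_{i\in\Delta(u,v)}z_i\qquad\text{for all }u\in V.$$
Let $\mathrm{FC}(\ell,v)$ be the least total weight of a certificate. For $c>0$, a loss is *$c$-certified* if it takes values in $[0,1]$ and $\mathrm{FC}(\ell,v)\le c\,\ell(v)$ at every $v$.

If $\ell$ is the indicator of the actions that share an output with $v$, then $\mathrm{FC}(\ell,v)$ is the usual fractional certificate complexity at $v$. In general the definition is one-sided, since only better actions have to be blocked.

**Proposition 1** (certificates bound the regret). *On every decision set the following hold.*

(a) *For all $x$, $\ell$, $v$ and $\tau\ge0$, with the same noise at both scores,*
$$\Pr[v^*(x)=v^*(x-\tau\ell)=v]\ \ge\ e^{-\tau\,\mathrm{FC}(\ell,v)}\,r_v(x).$$

(b) *If every $\ell_t$ is $c$-certified, then for every base score and every $v$,*
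$$\widehat L\ \le\ \frac{c\alpha L(v)+c\,\Gamma_v}{1-e^{-c\alpha}}.$$
*If the noise is drawn once, the learner changes its action at most $c\alpha\widehat L$ times in expectation.*

Part (a) moves the Gumbels of $v$ up along a certificate, which keeps $v$ ahead of every action that the loss favors. Part (b) integrates (a) along each update and telescopes the potential (Appendix A). Its bound is that of Freund & Schapire (1997) for exponential weights at rate $c\alpha$, with $c\,\Gamma_v$ in place of $\log|V|$. So it suffices to find variables for which $c$ is constant and the range is $O(\log|V|)$.

## 3 DISTRIBUTIVE LATTICES

This section constructs those variables and proves the minimax rate.

Let $P$ be a partial order on $n\ge1$ elements, and let $V$ be its set of *ideals*, the downward closed subsets. A function on $V$ is *submodular* if $\ell(u)+\ell(v)\ge\ell(u\cup v)+\ell(u\cap v)$ for all $u,v$. It is *linear* if it has the form $\ell(v)=b+\sum_{j\in v}b_j$. The *width* $w$ of $P$ is the size of its largest antichain. There is a partition of $P$ into $w$ chains $C_1,\dots,C_w$ (Dilworth, 1950), and one bipartite matching finds it (Fulkerson, 1956).

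**Definition 3** (chain encoding). The ideal $v$ has value $v_i:=|v\cap C_i|$ at variable $i$, and $D_i:=\{0,\dots,|C_i|\}$.

An ideal meets each chain in an initial segment, so these values determine it. Union and intersection become the coordinatewise maximum and minimum. From now on the mechanism uses this encoding.

If $j_{i,a}$ denotes the $a$-th smallest element of $C_i$, then
$$\Xi(v)=\sum_i\xi_i(0)+\sum_i\sum_{a\ge1}\big(\xi_i(a)-\xi_i(a-1)\big)\,\mathbb 1\{j_{i,a}\in v\}.$$
Thus the noise is linear. When $x$ is linear, one minimum cut finds the winner (Picard, 1976). When $-x$ is submodular and its values can be queried, one submodular minimization over $V$ finds it in polynomial time (Schrijver, 2000).

**Theorem 1** (certificates and range). *Let $V$ be a distributive lattice in the chain encoding.*

(a) *Every submodular $\ell$ satisfies $\mathrm{FC}(\ell,v)\le2(\ell(v)-\min\ell)$ at every $v$. In particular, submodular losses with values in $[0,1]$ are $2$-certified.*

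(b) *We have $A(0)\le3\log|V|$. For a positive prior $\mu$ on $V$, the base score $\theta=2\log\mu$ has $\Gamma_v\le2\log(1/\mu(v))+w\log2$.*

For (a), consider the least loss reachable from $v$ by raising only the variables in a set $S$. This is a decreasing submodular function of $S$. Its successive decrements form a certificate against every ideal above $v$, and they sum to at most the excess loss of $v$. The same holds below $v$. Submodularity then reduces an arbitrary rival to its union and its intersection with $v$. The factor two is needed for the loss $|v_1-v_2|$ at the point $(1,0)$ of $\{0,1\}^2$.

For (b), an exponential moment bounds $A(0)$ by $2\log|V|$ plus a constant per variable. An antichain of size $w$ generates $2^w$ distinct ideals, so the entropy of the lattice pays for these constants (Appendix B). The choice of encoding is essential here. If $P$ is a single chain and each element is its own variable, then $A(0)$ is the expected maximum of a random walk of length $n$. That is of order $\sqrt n$, while $\log|V|=\log(n+1)$.

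**Theorem 2** (the minimax rate). *Let $V$ be the lattice of ideals of any nonempty finite partial order.*

(a) *Given $L>0$, take $\theta=0$ and $e^{2\alpha}=1+\sqrt{12\log|V|/L}$. Every sequence of submodular losses in $[0,1]$ with $\min_vL(v)\le L$ has*
$$\widehat L-\min_vL(v)\ \le\ \sqrt{12L\log|V|}+6\log|V|.$$

(b) *For every learner and every $T$, some sequence of $T$ linear losses in $[0,1]$ forces expected regret at least $\frac16\min\{T,\sqrt{T\log|V|}\}$.*

Regret never exceeds $T$, so (a) with $L=T$ is within a universal factor of (b). Part (a) combines Proposition 1 with Theorem 1. Part (b) is the block adversary of Ben-David et al. (2009), run on the central elements of Linial & Saks (1985a).

On $\{1,\dots,k\}^d$ the regret is $O(\sqrt{Td\log k})$, logarithmic in the number of labels. The stable matchings of a market with $k$ agents per side form a distributive lattice on which edge costs are linear (Irving et al., 1987). There are $e^{O(k)}$ of them (Karlin et al., 2018), so one minimum cut per round gives regret $O(\sqrt{Tk})$ when each matching costs between $0$ and $1$.

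A linear loss $\ell$ and its complement $1-\ell$ are both submodular. For linear losses the stability of Proposition 1(a) therefore holds in both directions.

**Corollary 1** (privacy). *Let each record of a data set be a linear function $V\to[0,1]$, and let $L$ be their sum. The winner at $x=-\varepsilon L/2$ is $\varepsilon$-differentially private under addition or removal of a record. The expected value of $L$ at the winner exceeds $\min L$ by at most $6\log|V|/\varepsilon$.*

## 4 LOSSES THAT READ A CHAIN

This section proves bounds that do not grow with the horizon and applies them to search and regression.

A function on $V$ *reads a chain* if it depends only on $|v\cap C|$ for some chain $C$ of $P$. The chain need not belong to the Dilworth partition, and it may meet all of its parts. Every function that reads a chain is linear. A function *reads an element* if $C$ can be taken to be a singleton. The *mix loss* at rate $\eta>0$ is
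$$m_t:=-\frac1\eta\log\sum_vr_v(x_t)\,e^{-\eta\ell_t(v)}.$$

**Theorem 3** (constant temperature). *If $g$ reads a chain, then for every $x$,*
$$A(x+g)-A(x)\ \le\ \frac1\kappa\log\sum_vr_v(x)\,e^{\kappa g(v)}\tag{1}$$
*with $\kappa=4$. If $g$ reads an element, (1) holds with $\kappa=1$. If every loss is of the corresponding kind, then $\theta=0$ and $\alpha=\eta/\kappa$ give, at every horizon,*
$$\sum_tm_t-\min_vL(v)\le3\kappa\log|V|/\eta.$$

The indicator of one position on a chain is linear. By Theorem 1, changing its score by $\tau$ changes its probability by a factor of at most $e^{2|\tau|}$. Splitting $g$ into its positive and negative parts costs a second factor two (Appendix C).

Some restriction on $g$ is necessary. On the cube, the submodular loss $\mathbb 1\{v\ne\emptyset\}$ is $2$-certified, yet its temperature is $w$ by Theorem 1 of Anonymous (2027).

For a single variable, the same potential also pays for a binary search.

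**Theorem 4** (searching for an ideal). *There is a randomized polynomial-time algorithm that, given $P$, always identifies an unknown ideal by queries of the form "is $j$ in the ideal?". It computes at most $2n$ minimum cuts. For every ideal it asks at most $6\log_2|V|$ queries in expectation.*

The algorithm resolves the chains one at a time. It samples the mechanism on the ideals that are still possible and searches the next chain with an alphabetic code built from the samples. Resolving a chain lowers the potential by at least the negative log-probability of the answer. The constant overhead per chain is covered by $w\le\log_2|V|$.

In *online isotonic regression*, a nonempty finite partial order $Q$ is known in advance. In round $t$ the learner sees $q_t\in Q$, predicts $\hat y_t\in[0,1]$, and then sees $y_t\in[0,1]$. Points may repeat. The regret is
$$\sum_t(\hat y_t-y_t)^2-\min_f\sum_t(f(q_t)-y_t)^2,$$
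with the minimum over order-preserving $f:Q\to[0,1]$. Let $H_K$ be the logarithm of the number of order-preserving maps $Q\to\{0,\dots,K\}$, and put
$$\rho(Q,T):=\min\Big\{T,\ \min_{K\ge1}\big(H_K+T/K^2\big)\Big\}.$$

**Theorem 5** (isotonic regression). *For every $Q$ and every $T\ge1$ the following hold.*

(a) *There is a learner with expected regret at most $65\rho(Q,T)$ on every sequence. In each round it computes $O(\log 2T)$ minimum cuts, on graphs with $O(|Q|\sqrt T)$ vertices.*

(b) *Every learner has expected regret at least $\rho(Q,T)/16000$ on some sequence.*

The discretized monotone maps form a distributive lattice, and the value at a point reads a chain, so Theorem 3 applies. The learner does not need the distribution $r$ itself: averaging two winners removes enough variance to pay for the curvature of the potential.

The lower bound hides a uniformly random monotone map and follows a short search tree for it. Each query of the tree becomes $K^2$ noisy labels. A learner with small regret would gain little information from those labels, and it would also be rarely surprised by the answers. But the answers carry a constant amount of entropy per query (Appendix D).

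On a line of $T$ points, $\rho$ is of order $T^{1/3}\log^{2/3}T$. Part (a) also holds in the model of Kotłowski et al. (2016), in which each point appears once. Part (b) uses repetition, and we do not claim it in that model.

## 5 CONCLUSION

On a distributive lattice, Gumbel noise placed on the chains of a Dilworth partition gives one optimizer call the regret of exponential weights, up to constants. This holds for all bounded submodular losses, and it holds for the mix regret of losses that read a chain. Submodularity keeps the certificates light, and Dilworth's theorem keeps the potential range proportional to the entropy. The optimal rates for these problems can therefore be reached in polynomial time whatever the complexity of #BIS turns out to be.

We leave open whether the temperature is bounded for all linear losses when the base score is linear, and whether the term $w\log2$ in Theorem 1(b) can be removed for log-supermodular priors.

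## AI USE STATEMENT

This paper, including its proofs, was written by an AI system.

## REPRODUCIBILITY STATEMENT

There are no experiments. Appendices A to D prove every numbered result.

## REFERENCES

*Anisotropic Gaussian follow-the-perturbed-leader for structured online learning.* arXiv:2612.49037, 2026.

Anonymous. The exact mixability of follow-the-perturbed-leader. Submitted to ICLR, 2027.

B. Axelrod, Y. P. Liu, and A. Sidford. Near-optimal approximate discrete and continuous submodular function minimization. *SODA*, 2020.

F. Bach. Submodular functions: From discrete to continuous domains. *Math. Program.*, 175, 2019.

A. Barvinok and A. Samorodnitsky. Random weighting, asymptotic counting, and inverse isoperimetry. *Israel J. Math.*, 158, 2007.

S. Ben-David, D. Pál, and S. Shalev-Shwartz. Agnostic online learning. *COLT*, 2009.

G. Birkhoff. Rings of sets. *Duke Math. J.*, 3, 1937.

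A. Block and A. Shetty. Small loss bounds for online learning separated function classes: A Gaussian process perspective. arXiv:2502.10292, 2025.

N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

R. P. Dilworth. A decomposition theorem for partially ordered sets. *Ann. of Math.*, 51, 1950.

D. Dubhashi, K. Mehlhorn, D. Ranjan, and C. Thiel. Searching, sorting and randomised algorithms for central elements and ideal counting in posets. *FSTTCS*, 1993.

M. Dyer, L. A. Goldberg, C. Greenhill, and M. Jerrum. The relative complexity of approximate counting problems. *Algorithmica*, 38, 2004.

J. Edmonds. Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*, 1970.

Y. Freund and R. E. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *J. Comput. Syst. Sci.*, 55, 1997.

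D. R. Fulkerson. Note on Dilworth's decomposition theorem for partially ordered sets. *Proc. AMS*, 7, 1956.

B. Ghazi, P. Kamath, R. Kumar, and P. Manurangsi. Private isotonic regression. *NeurIPS*, 2022.

E. N. Gilbert and E. F. Moore. Variable-length binary encodings. *Bell Syst. Tech. J.*, 38, 1959.

E. Hazan and S. Kale. Online submodular minimization. *JMLR*, 13, 2012.

T. Hazan and T. Jaakkola. On the partition function and random maximum a-posteriori perturbations. *ICML*, 2012.

R. W. Irving, P. Leather, and D. Gusfield. An efficient algorithm for the "optimal" stable marriage. *J. ACM*, 34, 1987.

S. Jegelka and J. Bilmes. Online submodular minimization for combinatorial structures. *ICML*, 2011.

A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *J. Comput. Syst. Sci.*, 71, 2005.

A. Karlin, S. Oveis Gharan, and R. Weber. A simply exponential upper bound on the maximum number of stable matchings. *STOC*, 2018.

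W. Kotłowski, W. M. Koolen, and A. Malek. Online isotonic regression. *COLT*, 2016.

W. Kotłowski, W. M. Koolen, and A. Malek. Random permutation online isotonic regression. *NeurIPS*, 2017.

N. Linial and M. Saks. Every poset has a central element. *J. Combin. Theory A*, 40, 1985a.

N. Linial and M. Saks. Searching ordered structures. *J. Algorithms*, 6, 1985b.

J. Liu and Y. Yin. Approximating #BIS in $\exp(\widetilde O(n^{1/3}))$ time. arXiv:2611.06657, 2026.

H. Narayanan and A. Rakhlin. Random walk approach to regret minimization. *NeurIPS*, 2010.

S. Neel, A. Roth, and Z. S. Wu. How to use heuristics for differential privacy. *FOCS*, 2019.

G. Papandreou and A. L. Yuille. Perturb-and-MAP random fields. *ICCV*, 2011.

J.-C. Picard. Maximal closure of a graph and applications to combinatorial problems. *Management Sci.*, 22, 1976.

A. Schrijver. A combinatorial algorithm minimizing submodular functions in strongly polynomial time. *J. Combin. Theory B*, 80, 2000.

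T. Shpakova and F. Bach. Parameter learning for log-supermodular distributions. arXiv:1608.05258, 2016.

A. Soleymani, Z. Fan, L. J. Ratliff, P. Jaillet, and G. Farina. Tropical Gaussian anticoncentration: Optimal instance-dependent bounds for online learning in extensive-form games. arXiv:2611.11877, 2026.

G. Wang, Z. Hu, V. Muthukumar, and J. Abernethy. Adaptive oracle-efficient online learning. *NeurIPS*, 2022.

## A PROOF OF PROPOSITION 1

This appendix records the basic properties of the potential and then proves the proposition.

For $u\ne v$ the difference $\Xi(u)-\Xi(v)$ has a density, so the winner is almost surely unique. The noise has mean zero, so $A(x)\ge x_v$ for every $v$. Adding a constant to $x$ adds that constant to $A$ and leaves $r$ unchanged. For fixed noise, the perturbed maximum at $x+\tau g$ is piecewise linear in $\tau$, and its slope is the value of $g$ at the winner. Fubini's theorem therefore gives, for every real $\sigma$,
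$$A(x+\sigma g)-A(x)=\int_0^\sigma\langle r(x+\tau g),g\rangle\,d\tau.\tag{A.1}$$

*Proof of Proposition 1(a).* Let $z$ be an optimal certificate, and let $E$ be the set of noise vectors for which $v$ is the unique winner at $x$. Let $E'$ be the image of $E$ when $\tau z_i$ is added to $\xi_i(v_i)$ for every $i$.

The translation increases the lead of $v$ over a rival $u$ by $\tau\sum_{i\in\Delta(u,v)}z_i$. This increase is nonnegative, so on $E'$ the action $v$ still wins at $x$. It is also at least $\tau(\ell(v)-\ell(u))$, which is the amount by which passing from $x$ to $x-\tau\ell$ reduces the lead. So on $E'$ the action $v$ wins at both scores.

The logarithm of the Gumbel density has derivative at least $-1$. Translating one coordinate upward by $s$ therefore multiplies the density by at least $e^{-s}$. Hence $\Pr[E']\ge e^{-\tau\sum_iz_i}\Pr[E]$. □

*Proof of Proposition 1(b).* By (a), $r_v(x_t-\tau\ell_t)\ge e^{-c\tau\ell_t(v)}r_v(x_t)$. Substituting into (A.1),
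$$A(x_t)-A(x_{t+1})\ \ge\ \sum_vr_v(x_t)\,\frac{1-e^{-c\alpha\ell_t(v)}}c\ \ge\ \frac{1-e^{-c\alpha}}c\,\langle r(x_t),\ell_t\rangle.$$
The last step uses the concavity of $s\mapsto1-e^{-c\alpha s}$ on $[0,1]$. The left sides sum to $A(\theta)-A(x_{T+1})\le\Gamma_v+\alpha L(v)$, which gives the bound on $\widehat L$.

With a single draw of the noise, (a) bounds the probability of a change after round $t$ by
$$\sum_vr_v(x_t)\big(1-e^{-c\alpha\ell_t(v)}\big)\le c\alpha\langle r(x_t),\ell_t\rangle.$$
Summing over $t$ finishes the proof. □

## B PROOFS FOR SECTION 3

*Proof of Theorem 1(a).* We build one certificate for the ideals above $v$ and one for the ideals below it. For $S\subseteq[w]$ put
$$\varphi(S):=\min\{\ell(u):u\in V,\ u\supseteq v,\ \Delta(u,v)\subseteq S\}.$$
Then $\varphi(\emptyset)=\ell(v)$, and $\varphi$ is nonincreasing.

Let $u$ and $u'$ attain $\varphi(S)$ and $\varphi(S')$. Their union is feasible for $S\cup S'$. At a variable outside $S\cap S'$, one of $u_i,u_i'$ equals $v_i$ and the other is at least $v_i$. So their intersection is feasible for $S\cap S'$. The submodularity of $\ell$ now gives that of $\varphi$.

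Put $z_i^+:=\varphi([i-1])-\varphi([i])\ge0$, where $[0]=\emptyset$. For $i\in S$, submodularity applied to the sets $S\cap[i]$ and $[i-1]$ gives
$$\varphi(S\cap[i-1])-\varphi(S\cap[i])\le z_i^+.$$
Summing over $i\in S$ yields $\ell(v)-\varphi(S)\le\sum_{i\in S}z_i^+$. Hence
$$\ell(v)-\ell(u)\le\sum_{i\in\Delta(u,v)}z_i^+\qquad\text{for every ideal }u\supseteq v.$$
The total weight is $\sum_iz_i^+=\ell(v)-\varphi([w])\le\ell(v)-\min\ell$. Exchanging unions with intersections gives a vector $z^-$ with the same two properties for the ideals $u\subseteq v$.

For an arbitrary ideal $u$, submodularity gives
$$\ell(v)-\ell(u)\le\big[\ell(v)-\ell(u\cup v)\big]+\big[\ell(v)-\ell(u\cap v)\big].$$
Both $u\cup v$ and $u\cap v$ differ from $v$ only within $\Delta(u,v)$. So $z^++z^-$ is a certificate of the required weight. □

*Proof of Theorem 1(b).* A standard Gumbel $G$ has mean $\gamma$, the Euler constant, and $\mathbb Ee^{G/2}=\sqrt\pi$. Bounding the maximum by a sum and applying Jensen's inequality,
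$$A(x)\le2\log\sum_v\mathbb Ee^{(x_v+\Xi(v))/2}=2\log\sum_ve^{x_v/2}+w(\log\pi-\gamma).$$
Here $\log\pi-\gamma<0.57<\log2$. Taking $x=2\log\mu$ gives the bound on $\Gamma_v$.

Distinct subsets of an antichain have distinct downward closures, so $2^w\le|V|$. Taking $x=0$ gives $A(0)\le3\log|V|$. □

*Proof of Theorem 2(a).* Put $R:=6\log|V|$ and $a:=\sqrt{2R/L}$, so that $e^{2\alpha}=1+a$. Then
$$\frac1{1-e^{-2\alpha}}=1+\frac1a,\qquad\frac{2\alpha}{1-e^{-2\alpha}}=\frac{(1+a)\log(1+a)}a\le1+\frac a2.$$
Proposition 1(b) with $c=2$, together with Theorem 1, bounds the regret by $aL/2+R+R/a=\sqrt{2LR}+R$. □

*Proof of Theorem 2(b).* We use the theorem of Linial & Saks (1985a) with a slightly weakened constant: every nonempty finite partial order has an element that belongs to between $\frac16$ and $\frac56$ of its ideals.

Let $d:=\min\{T,\lceil\log_6|V|\rceil\}$ and $k:=\lfloor T/d\rfloor\ge T/(2d)$. The adversary plays $d$ blocks of $k$ rounds and then charges zero. It maintains a set of surviving ideals, initially $V$, obtained by fixing the membership of some elements. The survivors correspond bijectively to the ideals of the suborder of elements whose membership is still undetermined.

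In each block the adversary takes a central element $j$ of that suborder. It charges $\ell_t(v)=|\mathbb 1\{j\in v\}-y_t|$ for independent fair bits $y_t$, and then keeps the survivors that agree at $j$ with the majority bit. Before each block at least $|V|\,6^{-(d-1)}>1$ ideals survive, so the construction is well defined.

The learner's expected loss in a block is $k/2$. A final survivor has expected loss $k/2-\frac12\mathbb E|S_k|$ in that block, where $S_k$ is a sum of $k$ independent signs. Khintchine's inequality gives $\mathbb E|S_k|\ge\sqrt{k/2}$. The expected regret is therefore at least
$$d\sqrt{k/8}\ \ge\ \tfrac14\sqrt{dT}\ \ge\ \tfrac16\min\{T,\sqrt{T\log|V|}\}.$$
The random sequence does not depend on the learner, so some fixed sequence does as well. □

*Proof of Corollary 1.* Put $\alpha:=\varepsilon/2$ and let $\ell$ be a record. Both $\ell$ and $1-\ell$ are $2$-certified, and $r(x+\alpha\ell)=r(x-\alpha(1-\ell))$. Proposition 1(a) gives $r_v(x\pm\alpha\ell)\ge e^{-\varepsilon}r_v(x)$ for all $x$ and $v$, which is the privacy claim. For the error,
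$$\mathbb E\,x_{v^*}=A(x)-\mathbb E\,\Xi(v^*)\ge\max_vx_v-A(0).$$
Divide by $\alpha$ and apply Theorem 1(b). □

## C PROOFS OF THEOREMS 3 AND 4

Both proofs use the Gumbel-max identity for one variable. Condition on all noise except that of variable $i$. Let $s_a$ be the largest total score, excluding $\xi_i$, among the actions with value $a$ at $i$. Then the conditional potential is $\log\sum_ae^{s_a}$, and the winner takes value $a$ with conditional probability proportional to $e^{s_a}$.

*Proof of Theorem 3.* Suppose first that $g$ reads an element, so that it depends on one variable. Under the conditioning above, (1) holds with equality at $\kappa=1$. Taking expectations and applying Jensen's inequality to the logarithm proves (1).

Now let $g$ read a chain $C$, and write $g_y$ for its value when $|v\cap C|=y$. Let $I_y$ be the indicator of that event, and put $p_y:=\langle r(x),I_y\rangle$. The function $I_y$ is linear with values in $[0,1]$, so it is $2$-certified. Apply Proposition 1(a) at the scores $x+\tau I_y$ and at the scores $x$. For $\tau\ge0$ this gives
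$$\langle r(x+\tau I_y),I_y\rangle\le e^{2\tau}p_y,\qquad\langle r(x-\tau I_y),I_y\rangle\ge e^{-2\tau}p_y.$$
By (A.1), for every real $\sigma$,
$$A(x+\sigma I_y)-A(x)\le\tfrac12p_y(e^{2\sigma}-1).\tag{C.1}$$

Next, suppose that the coefficients of $h=\sum_yh_yI_y$ all have the same sign. We claim that
$$A(x+h)-A(x)\le\sum_y\big[A(x+h_yI_y)-A(x)\big].\tag{C.2}$$
This holds for each realization of the noise. If $h\ge0$, the term of the winner at $x+h$ is at least the left side, and the other terms are nonnegative. If $h\le0$, the term of the winner at $x$ is at least the left side, and the other terms vanish.

Write $g=g^+-g^-$ for the positive and negative parts. By convexity, $A(x+g)\le\frac12A(x+2g^+)+\frac12A(x-2g^-)$. Applying (C.2) and then (C.1) to both terms gives
$$A(x+g)-A(x)\le\frac14\Big(\sum_yp_ye^{4g_y}-1\Big).\tag{C.3}$$
Apply (C.3) to $g-b$, where $b:=\frac14\log\sum_yp_ye^{4g_y}$. Its right side vanishes, which proves (1) with $\kappa=4$.

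Finally, (1) with $g=-\alpha\ell_t$ reads $A(x_{t+1})-A(x_t)\le-\alpha m_t$. Summing gives $\sum_tm_t\le L(v)+A(0)/\alpha$ for every $v$, and Theorem 1(b) concludes. □

The search uses the alphabetic code of Gilbert & Moore (1959). For a positive probability vector $p$ on an ordered set, one can construct in polynomial time a search by threshold comparisons that finds each $a$ within $\log_2(1/p_a)+2$ comparisons. On the values of variable $i$, a threshold comparison is a membership query for an element of $C_i$.

*Proof of Theorem 4.* Let $v$ be the unknown ideal. Let $V_i$ be the set of ideals that agree with $v$ on the first $i$ chains, and put $A_i:=\mathbb E\max_{u\in V_i}\Xi(u)$. Thus $A_0=A(0)$ and $A_w=0$.

Let $p_i$ be the probability that the maximizer of $\Xi$ over $V_{i-1}$ has value $v_i$ at variable $i$. Let $\tilde p_i$ be the same probability conditional on the noise of the other variables. The Gumbel-max identity and Jensen's inequality give
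$$A_{i-1}-A_i=\mathbb E\log(1/\tilde p_i)\ge\log(1/p_i).$$
Summing and using Theorem 1(b), $\sum_i\log_2(1/p_i)\le3\log_2|V|$.

At stage $i$ the algorithm draws $N:=|C_i|+1$ independent maximizers over $V_{i-1}$, each by one minimum cut. If $N_a$ of them have value $a$, it sets $\hat p_a:=(N_a+1)/(2N)$, which is a positive probability vector on $D_i$. It then finds $v_i$ with the alphabetic code of $\hat p$.

A binomial variable $B$ with parameters $N$ and $p$ satisfies $\mathbb E[1/(B+1)]\le1/((N+1)p)$. So $\mathbb E[1/\hat p_{v_i}]\le2/p_i$, and by Jensen's inequality the stage takes at most $\log_2(1/p_i)+3$ queries in expectation. The total is at most $3\log_2|V|+3w\le6\log_2|V|$. The number of cuts is $n+w\le2n$. □

The next appendix needs a worst-case version, for which efficiency does not matter.

**Lemma C.1** (a short search tree). *Some deterministic strategy identifies every ideal with at most $\lfloor3\log_2|V|\rfloor$ membership queries.*

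*Proof.* At stage $i$, use the alphabetic code of the law of variable $i$ under the uniform distribution on $V_{i-1}$, restricted to its support. The true value has probability $|V_i|/|V_{i-1}|$. The total number of queries is at most $\log_2|V|+2w\le3\log_2|V|$. □

## D PROOF OF THEOREM 5

Let $V_K$ be the set of order-preserving maps $F:Q\to\{0,\dots,K\}$. Order $Q\times[K]$ by declaring $(q,k)\preceq(q',k')$ when $q\ge q'$ and $k\le k'$. The map $F\mapsto\{(q,k):F(q)\ge k\}$ identifies $V_K$ with the ideals of this order. Under it, $F(q)$ is the number of elements of the ideal on the chain $\{q\}\times[K]$.

We use three facts about $H_K=\log|V_K|$. It is nondecreasing in $K$. The constant maps give $H_K\ge\log(K+1)$. The injection $F\mapsto(\lfloor F/2\rfloor,\lceil F/2\rceil)$ gives $H_{2K}\le2H_K$.

*Proof of Theorem 5(a).* We first treat one value of $K$. Run the mechanism on $V_K$ with $\theta=0$, $\alpha=1/20$ and $\ell_t(F):=(F(q_t)/K-y_t)^2$. In round $t$, draw two independent winners $F$ and $F'$, and predict
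$$\hat y_t:=\frac{F(q_t)+F'(q_t)}{2K}.$$
The losses read a chain, so each winner costs one minimum cut.

Let $\bar\ell_t$ be the mean of $\ell_t$ under $r(x_t)$, and let $\sigma_t^2$ be the variance of $F(q_t)/K$. Then
$$\mathbb E(\hat y_t-y_t)^2=\bar\ell_t-\sigma_t^2/2.$$
The square loss is $2$-Lipschitz on $[0,1]$, so $\ell_t$ has variance at most $4\sigma_t^2$.

Apply (C.3) to $g=-\alpha(\ell_t-\bar\ell_t)$. Here $4g\le\frac15$, and $e^s\le1+s+\frac58s^2$ for $s\le\frac15$. We obtain
$$A(x_{t+1})-A(x_t)\le-\alpha\bar\ell_t+10\alpha^2\sigma_t^2=-\alpha\,\mathbb E(\hat y_t-y_t)^2.$$
Summing and using Theorem 1(b), the expected regret against $V_K$ is at most $60H_K$.

For an order-preserving $f:Q\to[0,1]$ and $U$ uniform on $[0,1)$, the map $F=\lfloor Kf+U\rfloor$ lies in $V_K$. At each point, $F(q)/K$ has mean $f(q)$ and variance at most $1/(4K^2)$. So the expected regret against all such $f$ is at most $60H_K+T/(4K^2)$.

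Now run this learner for $K=2^j$, $0\le j\le\lceil\frac12\log_2T\rceil$. Combine the predictions by the exponentially weighted average at rate $\frac12$, with prior weights proportional to $1/(2K)$; these numbers sum to less than one. The square loss on $[0,1]$ is $\frac12$-exp-concave, so the combination loses at most $2\log(2K)\le4H_K$ to learner $K$ (Cesa-Bianchi & Lugosi, 2006, Chapter 3).

Given any $K\ge1$, take the largest available $K'\le K$. Either $K'>K/2$ or $K'\ge\sqrt T$. The expected regret is therefore at most
$$64H_K+T/K^2+\tfrac14\le65\,(H_K+T/K^2).$$
It is also at most $T$. □

The lower bound is first proved at a single scale.

**Lemma D.1** (one scale). *For every $K\ge1$, every learner has expected regret at least $\frac1{2000}\min\{H_K,\lfloor T/K^2\rfloor\}$ on some sequence.*

*Proof.* Draw $F$ uniformly from $V_K$. By Lemma C.1, padded with repeated queries, exactly $D:=\lfloor3\log_2|V_K|\rfloor$ adaptive queries determine $F$. Note that $H_K\le D\le3H_K/\log2$. Query $d$ asks whether $F(q^{(d)})\ge k^{(d)}$, and we call its answer $B_d$.

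Let $b:=\min\{D,\lfloor T/K^2\rfloor\}$; we may assume $b\ge1$. Split the queries into at most $2D/b$ consecutive windows, each of length at most $b$. The answers have joint entropy $H_K$. By the chain rule, the answers in some window $W$ have conditional entropy, given all earlier answers, at least
$$H_K\,b/(2D)\ge b/9.$$

*The adversary.* Put $f:=\frac14+\frac F{2K}$, an order-preserving map into $[\frac14,\frac34]$. For each $d\in W$ in turn, present the point $q^{(d)}$ for $K^2$ rounds. Fill any remaining rounds with a fixed point. Given $F$, the labels are independent Bernoulli variables with means $f(q_t)$.

We also give the learner the answers that precede $W$ at the start, and the answer $B_d$ at the end of block $d$. This can only help it. Let $\mathcal H_t$ be everything revealed before $y_t$; it determines $q_t$. Comparing the learner with $f$, its expected regret is at least
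$$\sum_t\mathbb E(\hat y_t-f(q_t))^2\ \ge\ S:=\sum_t\mathbb E\operatorname{Var}\big(f(q_t)\mid\mathcal H_t\big).$$
We bound the information revealed during the window in terms of $S$.

*The labels.* The divergence between Bernoulli laws with means $p$ and $p'$ is at most $(p-p')^2/(p'(1-p'))$. Since $f$ takes values in $[\frac14,\frac34]$,
$$\sum_tI(F;y_t\mid\mathcal H_t)\le\tfrac{16}3S.$$

*The answers.* In a round $t$ of block $d$, let $\beta_t:=\Pr[B_d=1\mid\mathcal H_t]$. The values of $f(q_t)$ under the two answers are separated by at least $1/(2K)$, so
$$\operatorname{Var}(f(q_t)\mid\mathcal H_t)\ge\beta_t(1-\beta_t)/(4K^2).$$
Let $\beta^{(d)}$ be the conditional probability of $B_d=1$ just before $B_d$ is revealed. The conditional probabilities form a martingale, so $\mathbb E\beta_t(1-\beta_t)\ge\mathbb E\beta^{(d)}(1-\beta^{(d)})$. Summing over the $K^2$ rounds of each block gives
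$$\sum_{d\in W}\mathbb E\,\beta^{(d)}(1-\beta^{(d)})\le4S.$$
A bit with mean $\beta$ has entropy at most $2\log(\sqrt\beta+\sqrt{1-\beta})\le2\sqrt{\beta(1-\beta)}$. By the Cauchy–Schwarz inequality, the conditional entropies of the answers, at the moments they are revealed, sum to at most $4\sqrt{bS}$.

*Conclusion.* The answers in $W$ are functions of $F$, and all of them are revealed. The information about $F$ gained during the window is therefore at least $b/9$. The chain rule gives
$$b/9\le\tfrac{16}3S+4\sqrt{bS}.$$
If $S<b/2000$, the right side is less than $0.093\,b$, a contradiction. Hence $S\ge b/2000$, and $b\ge\min\{H_K,\lfloor T/K^2\rfloor\}$. The random sequence does not depend on the learner, so some fixed sequence forces the same expected regret. □

*Proof of Theorem 5(b).* Let $K$ be the least positive integer with $H_K\ge T/K^2$. If $K=1$, Lemma D.1 gives regret at least $T/2000\ge\rho/2000$.

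Otherwise put $J:=K-1$, so that $H_J<T/J^2$. We claim that $\lfloor T/J^2\rfloor\ge H_J/2$. For $J=1$ the floor is exact. For $J\ge2$ we have $T/J^2>H_J\ge\log3>1$, and the floor of a number above one is at least half of it.

Lemma D.1 at scale $J$ now gives regret at least $H_J/4000$. Finally,
$$\rho(Q,T)\le2H_K\le2H_{2J}\le4H_J,$$
so the regret is at least $\rho(Q,T)/16000$. □
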